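\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nav}{\mathrm{nav}}

\title{Near-Optimal PAC Learning of Omega-Regular Objectives:\\ The Recurrence Time Is an Additive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to learn an LTL or $\omega$-regular objective from trajectories of a Markov decision process with $N$ states, $K$ actions, and $\eps$-recurrence time $T$. Perez, Somenzi, and Trivedi obtained $9\eps$-optimality with sample complexity $\tilde O(N^3KT^3/\eps^4)$. We give a polynomial-time algorithm that stops after $\tilde O(NK(\tau/\eps^2+T))$ samples, where $\tau\le T$ bounds the time that one near-optimal policy needs to enter a winning recurrent class. We prove a lower bound that matches up to logarithmic factors. For any fixed $\xi>0$ the returned policy is $(3+\xi)\eps$-optimal. With $\tilde O(NKT/\eps^2)$ samples it is $(2+\xi)\eps$-optimal, and no number of samples achieves a factor below $2$.
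\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent learns to control an unknown Markov decision process (MDP) by interacting with it. Linear temporal logic (LTL) and $\omega$-regular languages let a designer state the agent's long-run task without encoding it as a reward. Such tasks are sensitive to arbitrarily rare transitions, so no probably approximately correct (PAC) guarantee can depend on the MDP through its size alone \citep{yang,alur}.

\citet{perez} overcame this obstacle with the \emph{$\eps$-recurrence time} $T$. This is the time by which every positional policy has, with probability $1-\eps$, gone twice through a bottom strongly connected component (BSCC). For an MDP with $N$ states and $K$ actions, their algorithm $\omega$-PAC returns a $6\eps$-optimal policy. Their main theorem says that, with high probability, its current policy fails to be $9\eps$-optimal for at most $\tilde O(N^3KT^3/\eps^4)$ steps. They leave the tightening of their bounds to future work.

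Evaluating a single policy from $1/\eps^2$ trajectories of length $T$ costs $T/\eps^2$ samples, which suggests that the right bound is $NKT/\eps^2$. This estimate conflates two time scales.

\begin{example}[Two time scales]
From $s_0$, each action leads to a state $x$ with an unknown probability, and otherwise to a losing sink. At $x$, one action is a self-loop. The others loop too, but fall into the sink with a small probability $q$. The objective is to visit $x$ infinitely often, and $T$ is typically of order $\log(1/\eps)/q$. Comparing the actions at $s_0$ takes about $K/\eps^2$ trajectories of length one. Finding the safe action at $x$ takes about $KT$ steps, and is done once. The two costs add.
\end{example}

We show that the costs add in every MDP, even though the learner does not know where the recurrent behavior begins. Only the \emph{$\eps$-entry time} $\tau$ multiplies $1/\eps^2$. This is the time that one near-optimal policy needs to enter a winning BSCC. It is at most $T$ and can be arbitrarily smaller.

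\paragraph{Contributions.}
We present an algorithm, Probe-PAC, for Rabin objectives, which include B\"uchi and parity objectives. It samples only trajectories from the initial state, runs in polynomial time, and returns a positional policy. Fix any constant $\xi>0$.
\begin{itemize}
\item Probe-PAC returns a $(3+\xi)\eps$-optimal policy after $\tilde O(NK(\tau/\eps^2+T))$ samples. Given only $T$, it returns a $(2+\xi)\eps$-optimal policy after $\tilde O(NKT/\eps^2)$ samples, which already saves a factor $N^2T^2/\eps^2$ over $\omega$-PAC (Theorems~\ref{thm:correct} and~\ref{thm:complexity}). These bounds count all samples drawn, and they have no lower-order terms.
\item If neither $T$ nor $\tau$ is known, the first bound still holds for the number of steps at which the recommended policy is not $(3+\xi)\eps$-optimal (Corollary~\ref{cor:free}).
\item Both terms are necessary up to logarithmic factors, even for $9\eps$-optimality (Theorem~\ref{thm:lower}). The factor $2$ cannot be lowered (Theorem~\ref{thm:two}).
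\end{itemize}

\paragraph{Related work.}
To our knowledge, the bound of \citet{perez} is the best one in terms of the recurrence time. Other guarantees from trajectories assume a known transition graph \citep{fu} or a known minimum transition probability \citep{brazdil,ashok}. \citet{svoboda} and \citet{asadi} treat reachability through the expected conditional distance, which, like $\tau$, concerns only good policies.

The closest result is due to \citet{wagner}. For (constrained) B\"uchi objectives, and with a generative model that can sample any state-action pair, they prove a bound of $\tilde\Theta(1/p+B/\eps^2)$ per pair. Here $p$ is the least transition probability inside an end component, and $B$ is the largest expected transient time over all states and positional policies. Their bound is also additive, as is an earlier one of \citet{voloshin}. Their parameters and ours are incomparable: $1/p$ and $B$ can be arbitrarily large for fixed $T$, and $T$ can be exponential in $N$ for fixed $p$ and $B$. We need neither a generative model nor a bound on transition probabilities, and we do not recover the end components.

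For finite-horizon rewards in time-homogeneous MDPs, the bounds of \citet{mvp} and \citet{zhou} have additional terms at least quadratic in $N$, so a reduction to them would not give our result. Our analysis uses the leave-one-out technique of \citet{agarwal} and, like \citet{settling}, a union bound over update schedules. We combine the two by discarding data at random times, with a counting argument in the spirit of \citet{moser}. Testing a candidate BSCC by remaining in it goes back to \citet{daca}, and merging end components during learning to \citet{brazdil}.

\section{Preliminaries}

An MDP $\M=(S,A,P,s_0)$ has $N=|S|$ states, $K=|A|$ actions, transition probabilities $P(s,a,s')$, and initial state $s_0$. For a pair $i=(s,a)$ and a function $g$ on $S$, let $P_ig=\sum_yP(s,a,y)g(y)$. A policy is \emph{positional} if it is a map $S\to A$. The BSCCs of a positional policy are those of the Markov chain it induces on $S$. Almost surely, a run of this chain enters a BSCC and visits all of its states infinitely often. Runs start at $s_0$ unless we say otherwise.

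A Rabin condition consists of pairs $(E_j,F_j)$ of subsets of $S$, for $j=1,\dots,R$. A set $B\subseteq S$ is \emph{winning} if $B\cap E_j=\emptyset$ and $B\cap F_j\ne\emptyset$ for some $j$. A run wins if the set of states it visits infinitely often is winning. Let $p_\pi$ be the winning probability of $\pi$ and $p^*=\sup_\pi p_\pi$. A policy is \emph{$\eps$-optimal} if $p_\pi\ge p^*-\eps$. Rabin and reachability objectives have optimal positional policies \citep{cah,baier}. An LTL or $\omega$-regular objective is brought to this form by a product with a suitable automaton, as in \citet{perez}, and all parameters then refer to the product.

The learner knows $S$, $A$, and the Rabin pairs. It may reset to $s_0$, or play an action at the current state and observe the successor. Each observed successor is one \emph{sample}. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $R$ and $1/\delta$.

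\section{Main Results}

A path \emph{covers} a set if it visits every state of that set.

\begin{definition}[\citealp{perez}]\label{def:rec}
A run $s_0s_1\ldots$ of a positional policy \emph{settles by time $T$} if, for some $t<T$ and some BSCC $B$, both $s_0\ldots s_t$ and $s_{t+1}\ldots s_T$ cover $B$. The \emph{$\eps$-recurrence time} of $\M$ is the least $T$ such that, under every positional policy, the run settles by time $T$ with probability at least $1-\eps$.
\end{definition}

The original wording asks that each state of $B$ be visited twice. We read this as two successive sweeps. The original proof relies on such a reading, since it needs the observed transitions to connect $B$ strongly. A bare count of visits would not allow a positional policy to be learned at all.

\begin{example}[Counting visits is not enough]
The initial state $x$ moves to $y$ with probability $\eps/3$ and otherwise loops. At $y$, one action loops. The other returns to $x$ with probability $q\le\eps/3$ and otherwise loops. The objective is to visit $x$ finitely often, so the two positional policies have values $1$ and $0$. Under both, each state is visited twice within $O(\eps^{-1}\log(3/\eps))$ steps with probability at least $1-\eps$, whatever $q$ is. Yet telling the two actions apart takes $\Omega(1/q)$ samples.
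\end{example}

\begin{definition}
The \emph{$\eps$-entry time} $\tau$ of $\M$ is the least $t\ge1$ such that some positional policy is in one of its winning BSCCs at time $t$ with probability at least $p^*-\eps$.
\end{definition}

An optimal positional policy shows that $\tau$ is at most the $\eps$-recurrence time. For the rest of this section, fix $\eps,\delta\in(0,1)$ and $\xi\in(0,1]$. Let $T$ be an integer upper bound on the $\eps$-recurrence time, and let $H\ge\tau$ be an integer. The choice $H=T$ is always valid. Put
\[
\alpha=\xi/40,\qquad \theta=\alpha^2,\qquad \lambda=\xi\eps/8,\qquad
\kappa=\begin{cases}2&\text{if }H\ge T,\\ 3&\text{otherwise.}\end{cases}
\]

We use the recurrence time only in the next two lemmas. The first provides a good policy whose BSCCs can be explored quickly. Call a BSCC \emph{fast} if, for all of its states $x$ and $y$, the run from $y$ visits $x$ within $T$ steps with probability at least $\theta$. Expected hitting times inside a fast BSCC are at most $T/\theta$.

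\begin{lemma}\label{lem:ref}
Some positional policy $\pi^*$ reaches the union $G$ of its fast winning BSCCs within $H$ steps with probability at least $p^*-(\kappa-1)\eps-\xi\eps/6$.
\end{lemma}
\begin{proof}
Fix a positional policy, and let $\mu$ be its probability of entering a BSCC that is not fast. Take such a BSCC, with states $x,y$ that violate the definition. To settle in it by time $T$, the run must visit $x$ within $T$ steps of its first visit to $y$. So the run settles by time $T$ in a BSCC that is not fast with probability at most $\theta\mu$. Hence $\mu-\theta\mu\le\eps$, which gives $\theta\mu\le\xi\eps/6$ and $\mu\le\eps+\xi\eps/6$.

If $\kappa=3$, take the policy in the definition of $\tau$ and subtract $\mu$. If $\kappa=2$, take an optimal positional policy. It settles in a winning BSCC by time $T\le H$ with probability at least $p^*-\eps$, and we subtract $\theta\mu$.
\end{proof}

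The second lemma concerns states that can deceive a test of length about $T$. A \emph{lap} from $x$ is a run from $x$ stopped at its first visit to $x$ at a time $t\ge T$. It is infinite if there is no such visit.

\begin{definition}
A state $x$ is \emph{stalling} if, under some positional policy $\sigma_x$, a lap from $x$ is finite with probability at least $1-\theta$, but its first $T$ steps cover a BSCC with probability less than $\theta$. Let $X$ be the set of stalling states. Let $X^+$ be the set of states from which some policy reaches $X$ with probability at least $1-\theta$.
\end{definition}

The policies $\sigma_x$ may conflict with one another, and Definition~\ref{def:rec} constrains only positional policies. To show that stalling states are rarely reached, we must therefore merge enough of the $\sigma_x$ into one positional policy. We select them by the two-pass argument for quasi-kernels of digraphs \citep{chvatal}.

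\begin{lemma}\label{lem:stall}
Every policy reaches $X^+$ with probability at most $(1+\xi/3)\eps$.
\end{lemma}
\begin{proof}
For $x\in X$, let $h_x(y)$ be the probability of visiting $x$ from $y$ under $\sigma_x$. Let $U_x=\{y:h_x(y)>1-\alpha\}$ and $U_Q=\bigcup_{x\in Q}U_x$. After leaving $U_x$, a $\sigma_x$-run never visits $x$ again with probability at least $\alpha$. So the $\sigma_x$-run from $x$ leaves $U_x$ within $T$ steps with probability at most $\theta/\alpha=\alpha$.

Say that $x$ \emph{leans on} $Q\subseteq X$ if this run meets $U_Q$ within $T$ steps with probability $q>\alpha$. By considering the first lap, the probability $r$ that it ever meets $U_Q$ then satisfies $r\ge q+(1-q-\theta)r$. Thus $r\ge q/(q+\theta)\ge1-\alpha$, and some policy reaches $Q$ from $x$ with probability at least $(1-\alpha)^2$.

Scan $X$ in any order, keeping each state that does not lean on the set kept so far. Then scan the kept states in reverse order by the same rule, starting again from the empty set. Let $Q$ be the result. From each state of $X$, the set $Q$ can be reached with probability at least $(1-\alpha)^4$. Each $x\in Q$ leans neither on the earlier nor on the later part of $Q$. So with probability at least $1-3\alpha-\theta\ge1-4\alpha$,
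\begin{equation}\label{eq:private}
\text{the first $T$ steps from $x$ under $\sigma_x$ stay in $U_x\setminus U_{Q\setminus\{x\}}$ and cover no BSCC of $\sigma_x$.}
\end{equation}

Let $\sigma_0$ be a positional policy maximizing the probability of reaching $Q$. Let $h_0(y)$ be $1-\alpha$ times its probability of doing so from $y$. Order the index set $\{0\}\cup Q$, put $u=\max_zh_z$, and let $\pi(y)=\sigma_z(y)$ for the first index $z$ with $h_z(y)=u(y)$. For $y\notin Q$ and $i=(y,\pi(y))$,
\begin{equation}\label{eq:sub}
u(y)=h_z(y)=P_ih_z\le P_iu .
\end{equation}
Let $B$ be a BSCC of $\pi$ disjoint from $Q$. By \eqref{eq:sub} and the maximum principle, $u$ is constant on $B$. Equality in \eqref{eq:sub} then forces $h_z=u$ at every successor of $y\in B$. So the chosen index never increases along a transition in $B$, and it is a constant $z$. Thus $B$ is closed under $\sigma_z$, and $u=h_z=0$ on $B$. By \eqref{eq:sub}, $u$ is a bounded submartingale until $Q$ is reached. It follows that $\pi$ reaches $Q$ with probability at least $u(s_0)\ge(1-\alpha)^5(1-\theta)\rho$, where $\rho$ is the maximal probability of reaching $X^+$.

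Suppose the run of $\pi$ first meets $Q$ at time $t_0$, in state $x$. Since $\pi=\sigma_x$ on $U_x\setminus U_{Q\setminus\{x\}}$, its next $T$ steps satisfy \eqref{eq:private} with probability at least $1-4\alpha$. Such a run does not settle by time $T$. Indeed, suppose it does, with $B$ and $t$ as in Definition~\ref{def:rec}. If $t_0>t$, then $x\in B$, so $x$ was visited by time $t$, contradicting the choice of $t_0$. If $t_0\le t$, the second sweep lies within those $T$ steps. Then $\pi=\sigma_x$ on $B$, so these steps cover a BSCC of $\sigma_x$, contradicting \eqref{eq:private}. Therefore $\eps\ge(1-4\alpha)(1-\alpha)^5(1-\theta)\rho\ge(1-\xi/4)\rho$, which proves the claim.
\end{proof}

\subsection{The Probe-PAC Algorithm}

The algorithm runs many short episodes that navigate optimistically toward states that might lie in a winning BSCC. When an episode arrives at such a state and its status is still open, it continues with a long \emph{probe}. We will see that only $\tilde O(NK)$ probes are needed. The parameters are
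\begin{gather*}
D_0=\lceil4H/\lambda\rceil,\quad D_1=\lceil8T/\theta\rceil,\quad
m_0=\lceil L/\lambda^2\rceil,\quad m_1=\lceil L/\theta\rceil,\quad m_2=\lceil8m_1/\theta\rceil,\\
\Gamma=100NKL^2,\qquad C=\lceil50\Gamma(\eps m_0D_0+m_2D_1)\rceil,
\end{gather*}
where $L$ is the least positive integer with $e^L\ge80N^2KRC^2/\delta^2$. Since $C$ grows polynomially in $L$, we have $L=O(\log\frac{2NKRHT}{\xi\eps\delta})$. Algorithm~\ref{alg} makes independent \emph{trials} of at most $C$ samples each. We now describe one trial.

\begin{algorithm}[t]
\caption{Probe-PAC}\label{alg}
\textbf{Input}: $S$, $A$, the Rabin pairs, $T$, $H$, $\eps$, $\delta$, $\xi$\\
\textbf{Output}: a $(\kappa+\xi)\eps$-optimal positional policy
\begin{algorithmic}[1]
\FOR{$\lceil\log_2(2/\delta)\rceil$ trials}
\STATE Clear all blocks, buffers, records, deletions, and rejections
\WHILE{this trial has drawn fewer than $C$ samples}
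\STATE Play a \emph{round}: run episodes until one is exceptional or $m_0$ have been run
\IF{none was exceptional and at least $m_0(V_\nav(s_0)-\lambda)$ were successes}
\STATE \textbf{return} the current policy
\ENDIF
\ENDWHILE
\ENDFOR
\STATE \textbf{return} an arbitrary positional policy
\end{algorithmic}
\end{algorithm}

\paragraph{Blocks.}
Each pair $i$ has a \emph{block} of samples, used for planning, and a \emph{buffer}. Both start empty. Let $n_i$ be the size of the block and $\widehat P_ig$ the average of $g$ over it. For an empty block, set $n_i=1$ and $\widehat P_ig=0$. Whenever $i$ is played, the successor is added to its buffer. Then, with probability $1/(8n_i)$, the pair is \emph{refreshed}: its block is discarded, its buffer becomes the new block, and an empty buffer is started.

\paragraph{Tasks.}
During a trial, states may be \emph{rejected} and pairs may be \emph{deleted}. Both are permanent. The algorithm plans for the following tasks, each with a target set, a scale $\beta$, and a resolution $D$. Put $E_0=\emptyset$.
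\begin{itemize}
\item The \emph{navigation task} has $(\beta,D)=(\lambda,D_0)$. Its targets are the states that are not rejected. No state is forbidden and all actions are allowed.
\item For $0\le j\le R$ and $x\notin E_j$, the \emph{homing task} $(x,j)$ has $(\beta,D)=(1,D_1)$. Its target is $x$, and the states of $E_j$ are forbidden. Given $V\in[0,1]^S$, action $a$ is \emph{allowed} at $y$ if $(y,a)$ is not deleted and $V>0$ on every sample in its block.
\end{itemize}
Let $\lfloor r\rfloor_D$ be the largest element of $\{0,1/D,\dots,1\}$ that is at most $\max(r,0)$. For a given task, define $\Phi(V)$ to be $1$ on targets, $0$ on forbidden states, and elsewhere
\[
\Phi(V)(y)=\max_{a\text{ allowed at }y}\Big\lfloor\widehat P_{y,a}V+\frac{L}{\beta n_{y,a}}-\frac1D\Big\rfloor_D ,\qquad\max\emptyset=0 .
\]
The map $\Phi$ is monotone. Iterating it from the all-ones vector reaches its greatest fixed point within $ND+1$ iterations, and this fixed point dominates every $w\in[0,1]^S$ with $w\le\Phi(w)$. We call it the \emph{value} of the task, written $V_\nav$ or $V_{x,j}$. Values are recomputed between episodes, and allowed actions refer to them. The \emph{greedy} policy plays a maximizing action at each non-target state of positive value, and an arbitrary fixed action elsewhere.

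\paragraph{Records.}
A \emph{record} $(B,\sigma)$ consists of a set of states and a positional policy. Some records are \emph{marked}. The \emph{clusters} are the classes of the finest partition of $S$ in which each recorded set lies within one class. A cluster is \emph{accepted} if it contains a marked record, and $W$ is the union of the accepted clusters. Order the records inside $W$ so that each is marked or intersects an earlier one. At $y\in W$, the \emph{current policy} follows the first record containing $y$. Outside $W$ it is greedy for navigation.

\paragraph{Episodes.}
An episode starts at $s_0$ and plays greedily for navigation until it is at a target or at a state of value $0$. It is a \emph{success} if it stops at a target in $W$, and a \emph{failure} if it stops at value $0$. At a target $s\notin W$, it continues with a probe:
\begin{enumerate}
\item Find $j\ge1$, $x\in F_j\setminus E_j$, and $a\in A$ such that $V_{x,j}(s)>0$ and $a$ is allowed at $x$ for task $(x,j)$. If there are none, reject $s$ and stop.
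\item Play greedily for $(x,j)$ until $x$ is reached or the cluster of $s$ is left. If a step $(y,b,y')$ leaves the cluster, replace $(x,j,a)$ by $(y,0,b)$ and do the following. If $b$ is not allowed at $y$ for the new task, or $V_{y,0}(y')=0$, delete $(y,b)$ and stop. Otherwise play greedily for the new task until the new $x$ is reached.
\item Let $\sigma$ play $a$ at $x$ and be greedy for $(x,j)$ elsewhere. Run $m_2$ consecutive laps from $x$ under $\sigma$. Let $B$ be the set of states seen in at least $m_1$ of them. Record $(B,\sigma)$, and mark it if $j\ge1$ or if $B$ was already contained in the cluster of $x$.
\end{enumerate}
A probe stops at once if a step leads to a state of value $0$ for the task under which the step was taken. We call this an \emph{exit}. Any episode is cut off immediately after a refresh or after the $C$-th sample of the trial. Episodes that are cut off or contain a probe are \emph{exceptional}, and count as neither success nor failure. Only exceptional episodes change the values or the current policy.

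In step 3, $x$ belongs to $B$ and to the cluster of $s$, which is not accepted. The new record makes this cluster accepted or merges it with another. Either way the number of unaccepted clusters drops, so a trial creates at most $N$ records.

\medskip
We first show that reaching $W$ is almost as good as winning.

\begin{lemma}\label{lem:sound}
With probability at least $1-(N+2)Ce^{-L}$, the following holds throughout a trial. If the current policy $\pi$ reaches $W$ with probability $q$, then $p_\pi\ge q-(1+\xi/3)\eps$.
\end{lemma}
\begin{proof}
Call a record $(B,\sigma)$ \emph{genuine} if $B$ is a BSCC of $\sigma$ and, in case the record is marked, $B$ is winning. We claim that every record is genuine or has $B\subseteq X^+$. Condition on the past at the start of step 3. Couple that step with $m_2$ independent, possibly infinite, laps. A record is made only if all of them are finite.

Suppose the first $T$ steps of a lap cover a BSCC with probability at least $\theta$. By the Chernoff bound, at least $m_1$ laps do so, except with probability $e^{-m_2\theta/8}\le e^{-L}$. A BSCC entered by a finite lap contains $x$, so it contains all the laps and equals $B$. If $j\ge1$, then $B$ contains $x\in F_j$, and it avoids $E_j$ because there was no exit. If $j=0$, then $B$ contains the successor $y'$ from step 2, so the record is unmarked. In both cases it is genuine.

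Suppose instead that the covering probability is less than $\theta$. If a lap is finite with probability less than $1-\theta$, a record is made with probability at most $(1-\theta)^{m_2}\le e^{-L}$. Otherwise $x\in X$. A lap that visits a given $y\notin X^+$ is then finite with conditional probability less than $1-\theta$. So $y$ is recorded with probability at most $(1-\theta)^{m_1}\le e^{-L}$. Step 3 is started at most $C$ times, and the claim follows by a union bound.

Now consider a run of $\pi$ that reaches $W$ and never visits $X^+$. Once it is in $W$, the first record containing its current state is genuine, so that record also contains the next state. The position of this record in the order therefore never increases, and the record is eventually a fixed $(B,\sigma)$. Almost surely, the states visited infinitely often form a BSCC $B'\subseteq B$ of $\pi$, on which $\pi=\sigma$. Hence $B'=B$. So $B$ meets no earlier record. It is therefore marked, and the run wins. Lemma~\ref{lem:stall} completes the proof.
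\end{proof}

Next we show that the values are optimistic. For $g:S\to[0,\infty)$ define
\[
\Lambda_i(g)=\prod_{y\text{ in the block of }i}\frac{g(y)}{P_ig},
\]
where samples are counted with multiplicity, $0/0=0$, and the empty product is $1$. If $g$ is independent of the block, then $\E\Lambda_i(g)\le1$. To make such statements precise, we draw in advance, for each pair, an infinite sequence of successors and an infinite sequence of uniform variables that decide its refreshes. The latter alone determine the sizes of the successive blocks of that pair. Given the sizes, all blocks are independent and consist of independent samples.

\begin{lemma}\label{lem:opt}
With probability at least $1-N(N+1)Ce^{-L}$, throughout a trial,
\[
V_\nav(s_0)\ge p^*-(\kappa-1)\eps-\xi\eps/6-2\lambda .
\]
\end{lemma}
\begin{proof}
Take $\pi^*$ and $G$ from Lemma~\ref{lem:ref}. We define at most $N+1$ reference functions. For $x$ in a BSCC $B\subseteq G$ of $\pi^*$ and $y\in B$, let $v_x(y)=1-4t_{yx}/D_1$, where $t_{yx}$ is the expected time to reach $x$ from $y$ under $\pi^*$. Let $v_x=0$ outside $B$. Since $B$ is fast, $v_x\ge1/2$ on $B$. Let $v_\nav\in[0,1]^S$ be a solution of the monotone system
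\[
v=1\text{ on }G,\qquad v(y)=\max\{0,\,P_{y,\pi^*(y)}v-4/D_0\}\text{ for }y\notin G .
\]
By induction on $t$, $v_\nav(y)+4t/D_0$ is at least the probability that $\pi^*$ reaches $G$ from $y$ within $t$ steps.

Let $v$ be a reference function, with $(\beta,D)$ as in the corresponding kind of task. Put
\[
\phi(r)=-\beta^{-1}\ln\big(1-(1-e^{-\beta})r\big),\qquad w=\phi\circ v .
\]
Then $\phi(0)=0$, $\phi(1)=1$, and $\phi'\ge1-\beta/2\ge1/2$ on $[0,1]$. By Markov's inequality, with the stated probability, $\Lambda_i(e^{-\beta w})\le e^L$ for every reference function, every pair $i=(y,\pi^*(y))$, and each of its first $C$ nonempty blocks. Taking logarithms gives $\widehat P_iw+L/(\beta n_i)\ge\phi(P_iv)$, which also holds for an empty block. Suppose $v(y)>0$, and $y\ne x$ (for $v_x$) or $y\notin G$ (for $v_\nav$). Then $P_iv=v(y)+4/D$, so $\phi(P_iv)\ge w(y)+2/D$ and
\begin{equation}\label{eq:opt}
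\big\lfloor\widehat P_iw+L/(\beta n_i)-1/D\big\rfloor_D\ge w(y).
\end{equation}

We show by induction over episodes that no pair $(y,\pi^*(y))$ with $y\in G$ is deleted and no state of $G$ is rejected. Let $x$ lie in a BSCC $B\subseteq G$, and let $B\cap E_j=\emptyset$. The actions of $\pi^*$ on $B$ are undeleted and have all their successors in $B$, so they are allowed given $w=\phi\circ v_x$. By \eqref{eq:opt}, $w\le\Phi(w)$ for task $(x,j)$. Thus $V_{x,j}>0$ on $B$, and $\pi^*(x)$ is allowed at $x$. With $j=0$, this shows that step 2 cannot delete $(x,\pi^*(x))$. With $j$ a Rabin pair that makes $B$ winning and $x\in B\cap F_j$, it shows that step 1 cannot reject a state of $B$.

All states of $G$ are therefore navigation targets, and \eqref{eq:opt} gives $V_\nav\ge\phi\circ v_\nav\ge v_\nav-\lambda/2$. Now use $4H/D_0\le\lambda$ and Lemma~\ref{lem:ref}.
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
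Let $T$ bound the $\eps$-recurrence time and let $H\ge\tau$. A trial returns a policy that is not $(\kappa+\xi)\eps$-optimal with probability at most $\delta^2/(10C)$.
\end{theorem}
\begin{proof}
Consider a round whose current policy reaches $W$ with probability $q$. Each of its episodes is a success with conditional probability at most $q$. By the maximal form of the Azuma--Hoeffding inequality, except with probability $e^{-2\lambda^2m_0}\le e^{-L}$,
\begin{equation}\label{eq:round}
\text{for all $n\le m_0$, at most $nq+\lambda m_0$ of its first $n$ episodes are successes.}
\end{equation}
A round that draws no sample either rejects $s_0$ or returns, so there are at most $C+2$ rounds. Call the trial \emph{good} if \eqref{eq:round} holds in all rounds and the conclusions of Lemmas~\ref{lem:sound} and~\ref{lem:opt} hold. It fails to be good with probability at most $7N^2Ce^{-L}\le\delta^2/(10C)$.

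If a good trial returns $\pi$, then \eqref{eq:round} and the stopping rule give $q\ge V_\nav(s_0)-2\lambda$. Hence
\[
p_\pi\ge p^*-(\kappa-1)\eps-\xi\eps/6-4\lambda-(1+\xi/3)\eps=p^*-(\kappa+\xi)\eps .\qedhere
\]
\end{proof}

It remains to show that a trial is likely to return within its budget. The values depend on the blocks, so they may overfit them. We measure this by the \emph{surprise} of a pair,
\[
z_i=\ln\max_{\text{tasks}}\max\big\{1,\ \Lambda_i(e^{\beta V}),\ \Lambda_i(\mathbf 1_{V>0})\big\},
\]
where $V$ and $\beta$ are the value and scale of the task. If step $t$ plays $i$, its \emph{charge} is $c_t=(L+z_i)/n_i$, evaluated just before the step.

A uniform bound on the surprise over all possible values would cost a factor $N$. We bound its sum over the discarded blocks instead. This is possible because a discarded block plays no part in later planning. It is sufficient because a step discards its block with probability proportional to $1/n_i$.

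\begin{lemma}\label{lem:charge}
In a trial, the expected total number of refreshes, deletions, and rejections is at most $6NKL$, and $\E\sum_tc_t\le\Gamma$.
\end{lemma}
\begin{proof}
Let $n^{(0)}=1,n^{(1)},\dots$ be the successive values of $n_i$ for one pair. Given $n^{(k)}$, the size $n^{(k+1)}$ is geometric with parameter $1/(8n^{(k)})$. It stochastically dominates $4n^{(k)}Y$, where $Y$ is a standard exponential variable. Since $\E(4Y)^{-1/2}=\sqrt\pi/2<0.9$, we get $\E(n^{(k)})^{-1/2}\le0.9^k$. A $k$-th refresh requires $n^{(k)}\le C$. So the expected number of refreshes of the pair is at most
\[
\sum_{k\ge1}\min\{1,0.9^k\sqrt C\}\le5\ln C+10\le5L .
\]
There are at most $NK$ deletions and $N$ rejections, which proves the first claim.

Now condition on all block sizes. Let $h$ be any finite word over the at most $3NK$ letters ``refresh $i$'', ``delete $i$'', and ``reject $s$''. It specifies which block of each pair is in use, which pairs are deleted, and which states are rejected. It thus defines all values and surprises $z_i(h)$ as functions of the blocks in use, whether or not the algorithm produces $h$.

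Fix $h$, a task, and $i=(s,a)$. For $u\in\{0,1/D,\dots,1\}$, let $V^u$ be the greatest fixed point of the map obtained from $\Phi$ by replacing its coordinate $s$ with the constant $u$. It does not depend on the block of $i$. We claim that the value $V$ equals $V^u$ for $u=V(s)$. Indeed, $V$ is a fixed point of the modified map, so $V\le V^u$. Then $\Phi(V^u)(s)\ge\Phi(V)(s)=u$, so $V^u\le\Phi(V^u)$ and $V^u\le V$. It follows that
\[
e^{z_i(h)}\le1+\sum_{\text{tasks}}\sum_u\big(\Lambda_i(e^{\beta V^u})+\Lambda_i(\mathbf 1_{V^u>0})\big).
\]
There are at most $3NR$ tasks and $2C$ choices of $u$. So, conditionally on all blocks other than the one that $i$ uses after $h$, the expectation of $e^{z_i(h)}$ is at most $J=13NRC$.

Let $Z(h)$ be the sum, over the letters ``refresh $i$'' of $h$, of the surprise of $i$ just before that letter. Then $e^{Z(h)}$ has one factor per refresh, and the block discarded at a refresh appears in no later factor. Integrate over the discarded blocks in the order in which they are discarded. At each stage only the earliest remaining factor depends on the block being integrated, and it contributes at most $J$. Hence $\E e^{Z(h)}\le J^{|h|}$. Since $6NKJ\le e^L$,
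\[
\E\sum_he^{Z(h)-L|h|}\le\sum_{r\ge0}(3NKJe^{-L})^r\le2 .
\]
For the word $h^*$ that the trial actually produces, Jensen's inequality now gives $\E Z(h^*)\le L\,\E|h^*|+\ln2\le6NKL^2+1$, with the conditioning removed.

Finally, given the past, a step that plays $i$ causes a refresh with probability $1/(8n_i)$. Therefore
\[
\E\sum_tc_t=8\,\E\big[L\cdot\#\text{refreshes}+Z(h^*)\big]\le8(11NKL^2+1)\le\Gamma .\qedhere
\]
\end{proof}

The charge bounds the error that planning makes in one step. For a task of scale $\beta$, let $\psi(r)=(e^{\beta r}-1)/(e^\beta-1)$. Then $\psi(0)=0$ and $\psi(1)=1$. On $[0,1]$ we have $1/2\le\psi'\le2$ and $\psi(r)\ge r-\beta/2$. The \emph{gain} of a step from $y$ to $y'$ is $\psi(V(y'))-\psi(V(y))$, where $V$ is the value of its task before the step.

\begin{lemma}\label{lem:drift}
Given the past, a greedy step $t$ from a non-target state of positive value has expected gain at least $1/(2D)-2c_t/\beta$. Any step $t$ of a probe is an exit with probability at most $c_t$.
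\end{lemma}
\begin{proof}
Let $i$ be the pair played at $y$, and put $r=\beta^{-1}\ln P_ie^{\beta V}\in[0,1]$, so that $\psi(r)=P_i(\psi\circ V)$. From $\Lambda_i(e^{\beta V})\le e^{z_i}$ we get $\widehat P_iV\le r+z_i/(\beta n_i)$, which also holds for an empty block. A greedy step has $V(y)\le\widehat P_iV+L/(\beta n_i)-1/D$. Thus $r-V(y)\ge1/D-c_t/\beta$, and the mean value theorem gives the first claim.

Every step of a probe plays an allowed action. If its block is empty, then $c_t\ge1$. Otherwise $(P_i\mathbf 1_{V>0})^{-n_i}=\Lambda_i(\mathbf 1_{V>0})\le e^{z_i}$, so $1-P_i\mathbf 1_{V>0}\le z_i/n_i\le c_t$.
\end{proof}

\begin{theorem}[Sample Complexity]\label{thm:complexity}
Let $\M$ be an MDP with $N$ states, $K$ actions, $R$ Rabin pairs, $\eps$-recurrence time at most $T$, and $\eps$-entry time at most $H$. Probe-PAC always stops after
\[
O\Big(NK\Big(\frac{H}{\xi^3\eps^2}+\frac{T}{\xi^6}\Big)\log^3\frac{2NKRHT}{\xi\eps\delta}\,\log\frac2\delta\Big)
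\]
samples, in time polynomial in this bound and $R$. With probability at least $1-\delta$, it returns a positional policy that is $(3+\xi)\eps$-optimal, and $(2+\xi)\eps$-optimal if $H\ge T$.
\end{theorem}
\begin{proof}
The algorithm draws at most $C\lceil\log_2(2/\delta)\rceil$ samples, which is the stated bound. The running time follows from the bound on fixed-point iterations. We show that a trial draws at most $C/2$ samples in expectation.

An exceptional episode ends with a refresh, a deletion, a rejection, an exit, a new record, or the end of the budget. By Lemmas~\ref{lem:charge} and~\ref{lem:drift}, their expected number is at most $6NKL+\Gamma+N+1\le2\Gamma-1$.

\emph{Probes.} The first $T$ steps of the laps of a probe number at most $m_2T$. Its other steps form at most $m_2+2$ greedy stretches, and the gains in each stretch telescope to at most $1$. Summing Lemma~\ref{lem:drift} over these stretches, the expected number of steps in probes is at most
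\[
2\Gamma m_2T+2D_1\big(2\Gamma(m_2+2)+2\Gamma\big)\le6\Gamma m_2D_1 ,
\]
where we used $T\le D_1/8$ and $m_2\ge8$.

\emph{Navigation.} Consider a round of a good trial, in the sense of the proof of Theorem~\ref{thm:correct}, and let $b=\psi(V_\nav(s_0))\ge V_\nav(s_0)-\lambda/2$. The navigation steps of a success gain $1-b$ in total, those of a failure gain $-b$, and those of an exceptional episode gain at most $1$. If the round has no exceptional episode and does not return, its total gain is at most $0$ by the stopping rule.

The expected number of other rounds is at most $2\Gamma$. In such a round, Lemma~\ref{lem:sound} gives $q\le p^*+4\eps/3$, and Lemma~\ref{lem:opt} gives $b\ge p^*-13\eps/6-5\lambda/2$. By \eqref{eq:round}, the round gains at most
\[
1+\lambda m_0+m_0\max\{0,q-b\}\le1+\tfrac72(\eps+\lambda)m_0\le5\eps m_0 .
\]
A trial that is not good gains at most $C$, and this has probability at most $1/C$. The expected total gain of navigation steps is thus at most $10\eps m_0\Gamma+1$. By Lemmas~\ref{lem:charge} and~\ref{lem:drift}, their expected number is at most
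\[
2D_0\big(10\eps m_0\Gamma+1+2\Gamma/\lambda\big)\le22\,\Gamma\eps m_0D_0 ,
\]
where we used $\eps m_0\ge8/\lambda$.

The two estimates sum to at most $C/2$. By Markov's inequality, a trial exhausts its budget with probability at most $1/2$, so all trials do with probability at most $\delta/2$. There are at most $3/\delta$ trials, so by Theorem~\ref{thm:correct} some trial returns a bad policy with probability at most $\delta/2$.
\end{proof}

\citet{perez} measure sample complexity by the number of steps at which the learner's policy is not near-optimal. Theorem~\ref{thm:complexity} bounds this number too, since the policy is fixed once the algorithm stops. If the learner may recommend one policy while exploring with another, no time parameter needs to be known.

\begin{corollary}\label{cor:free}
Fix $\xi\in(0,1]$. There is a learner, given neither the $\eps$-recurrence time $T$ nor $\tau$, whose recommended policy is, with probability at least $1-\delta$, $(3+\xi)\eps$-optimal at every step after the first $\tilde O(NK(\tau/\eps^2+T))$.
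\end{corollary}
\begin{proof}
For $\ell=1,2,\dots$, run Probe-PAC with $2^\ell$ for $T$, $\lceil\eps^22^\ell\rceil$ for $H$, and $\delta/(2\ell^2)$ for $\delta$. Recommend the latest output. Stage $\ell$ draws $\tilde O(NK(2^\ell+\eps^{-2}))$ samples whether or not its inputs are valid. Theorem~\ref{thm:complexity} applies to every stage with $2^\ell\ge\max(T,\tau/\eps^2)$, and the failure probabilities sum to less than $\delta$.
\end{proof}

\section{Lower Bounds}

The following bounds hold for B\"uchi objectives, even with a generative model, and even if the output policy may use memory and randomization. The constructions use the standard bandit argument of \citet{auer} and the leaking self-loop of \citet{alur}. \citet{wagner} prove analogous bounds for their parameters.

\begin{theorem}[Both terms are necessary]\label{thm:lower}
Let $N\ge5$, $K\ge2$, $0<\eps\le1/108$, and let $H,T$ be integers with $2\log_2N\le H\le T$. Consider the MDPs with $N$ states, $K$ actions, $\eps$-entry time at most $H$, and $\eps$-recurrence time at most $T$. If an algorithm draws at most $C$ samples and returns a $9\eps$-optimal policy with probability at least $2/3$ on each of them, then
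\[
C=\Omega\Big(\frac{NK(H/\eps^2+T)}{\log(1/\eps)}\Big).
\]
\end{theorem}
\begin{proof}
Let $d$ be the largest integer with $2^{d+1}+1\le N$, so $d+1\le H/2$. Take a complete binary tree of depth $d$ rooted at $s_0$, an accepting sink, and a rejecting sink, and pad with unreachable states. At inner nodes the first action moves left and the others move right. Call the pairs at the leaves \emph{arms}. There are $k\ge\max(4,NK/4)$ arms. We give two families, each with an MDP $\M_i$ for every arm $i$ and a reference MDP $\M_0$. Let $\mathcal O_i$ be the event that the output is $9\eps$-optimal for $\M_i$.

\emph{The term $H/\eps^2$.} Let $q=\min\{1,2\ln(1/\eps)/H\}$ and $\Delta=27\eps\le1/4$. No state of the tree is accepting. Every arm loops with probability $1-q$ and otherwise moves to a sink. That sink is the accepting one with probability $1/2$, except that for arm $i$ in $\M_i$ the probability is $1/2+\Delta$. Every policy is in a sink at time $H-1$ with probability at least $1-(1-q)^{H/2}\ge1-\eps$, so both time parameters are at most $H$.

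A $9\eps$-optimal policy for $\M_i$ leaves the tree through arm $i$ with probability at least $2/3$. This probability does not depend on the instance, so the events $\mathcal O_i$ are disjoint. Let $t_i$ be the expected number of samples of arm $i$ in $\M_0$. The relative entropy of the interaction with $\M_0$ with respect to that with $\M_i$ is at most $4q\Delta^2t_i$. Pinsker's inequality gives $\Pr_i(\mathcal O_i)\le\Pr_0(\mathcal O_i)+\sqrt{2q\Delta^2t_i}$. Averaging over $i$ yields $2/3\le1/4+\sqrt{2q\Delta^2C/k}$, so $C=\Omega(k/(q\eps^2))$.

\emph{The term $T$.} Let $q=\min\{1,2\ln(1/\eps)/T\}$ and make the leaves accepting. Every arm leaks to the rejecting sink with probability $q$ and otherwise loops, except that arm $i$ never leaks in $\M_i$. In $\M_i$ we have $p^*=1$, the entry time is at most $d$, and the recurrence time is at most $T$.

The value of a policy in $\M_i$ is at most the probability that it eventually plays only arm $i$ in the MDP with no leaks. As $1-9\eps>1/2$, the events $\mathcal O_i$ are again disjoint. The interactions with $\M_0$ and $\M_i$ can be coupled until arm $i$ first leaks, so $\Pr_i(\mathcal O_i)\le\Pr_0(\mathcal O_i)+\Pr_0(\text{arm $i$ leaks})$. Summing over $i$ gives $2k/3\le1+qC$, so $C=\Omega(k/q)$.
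\end{proof}

The same bound holds for the number of steps at which the learner's policy is not $9\eps$-optimal. If there are at most $C$ such steps, a majority vote among the first $2C+1$ policies identifies the arm $i$.

\begin{theorem}[The factor $2$ is optimal]\label{thm:two}
Let $0<\gamma<2$, $0<\eps\le1/2$, and $K>3/(2-\gamma)$. No algorithm with a bounded number of samples returns a $\gamma\eps$-optimal policy with probability at least $2/3$ on all MDPs with $2K+3$ states, $K$ actions, and $\eps$-recurrence time at most $2$.
\end{theorem}
\begin{proof}
From $s_0$, action $a$ leads to an accepting state $x_a$ with probability $\eps$, to a non-accepting state $y_a$ with probability $\eps$, and otherwise to a rejecting sink. In $\M_0$ all these states are absorbing. In $\M_a$, the state $y_a$ leaks to an accepting sink, and each $x_b$ with $b\ne a$ leaks to the rejecting sink. Each leak has probability $q>0$ per step, under every action. Any policy in $\M_a$ is at an absorbing state at time $1$ with probability $1-\eps$, so the recurrence time is at most $2$.

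The value of a policy in $\M_a$ is $2\eps$ times its probability of starting with $a$. A policy is therefore $\gamma\eps$-optimal for at most $2/(2-\gamma)$ of the $K$ instances. An interaction of $C$ samples with $\M_a$ can be coupled with one with $\M_0$ except with probability $Cq$. The average success probability is thus at most $2/((2-\gamma)K)+Cq$, which is less than $2/3$ for small $q$.
\end{proof}

\section{Conclusion}

Learning an $\omega$-regular objective from trajectories takes $\tilde\Theta(NK(\tau/\eps^2+T))$ samples in the worst case, over the parameter range of Theorem~\ref{thm:lower}. Accuracy is paid for only over the time that one good policy needs to enter a winning BSCC, while the recurrence time is paid about once per state-action pair. A bound on the $\eps$-recurrence time permits any error above $2\eps$ and, in general, none below. We have not optimized the logarithmic factors or the dependence on $\xi$, and we have not evaluated the algorithm experimentally.

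\end{document}
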